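\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\be}{\beta_{\text{eff}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xb}{\bar{\mathbf{x}}}

\title{A Short Proof of the Saddle Hierarchy\\ in Dense Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dense associative memory (DAM) models learn prototypes of their data through a sequence of bifurcations. Thériault and Tantari related this behavior to a saddle-point hierarchy principle: duplicating hidden units turns a fixed point of a narrow DAM into a fixed point of a wider one, which is unstable at large inverse temperature unless the duplicated units have nothing to split. We give a short proof of this principle. Duplication leaves the softmax denominators unchanged, and pulling two copies apart changes them by an even function of the displacement. The first fact gives the fixed point, and the second gives an eigenvector of its Jacobian. The argument needs no approximation of the softmax and holds at every temperature. It yields an explicit threshold that remains valid when the fixed point moves with the temperature. We also show that the instability persists when the class weights, which the original analysis holds constant, are updated.
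\end{abstract}

\section{Introduction}
\label{sec:intro}
Wide neural networks inherit stationary points from narrow ones, because a hidden unit can be replaced by two copies that share its outgoing weights. This mechanism was studied for perceptrons in \cite{fukumizu2000}, for mixture models in \cite{fukumizu2002} and for deep networks in \cite{zhang2021}. Whether the inherited points obstruct training depends on their stability.

Dense Associative Memory (DAM) \cite{krotov2016}, a trainable descendant of the Hopfield network \cite{hopfield1982}, is a natural setting for this question, since its memories differentiate from one another near saddles during training \cite{boukacem2024}. For a DAM with Potts hidden units, Thériault and Tantari (T \& T) \cite{theriault2025} showed that duplicated fixed points are saddles at large inverse temperature, and named this result the \textit{saddle-point hierarchy principle} (see also \cite{theriault2026}). With the class weights held constant, they compute every entry of the Jacobian of the memory update, approximate the softmax by an indicator function, extract a block structure and evaluate a quadratic form on one block. We replace these four steps by a parity argument. It produces an exact eigenvector from the first derivative of a single exponential.

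Moving two copies in opposite directions is an old idea, and so is the resulting variance criterion. They underlie the phase transitions of deterministic annealing \cite{rose1990, rose1998}, the Hessian analysis of \cite{fukumizu2002} and the splitting matrix of \cite{liu2019}, which T \& T compute for their training algorithm. Those analyses concern the second variation of a loss. Closest to our route, Balanov and Bendory \cite[Section 4.1]{balanov2026} show that separating two coincident means of a univariate three-component Gaussian mixture is an eigenvector of the Jacobian of expectation-maximization (EM), with the cluster variance as its eigenvalue. We rely on none of these results. Our contribution is a brief and complete proof for the DAM, including the large $\beta$ statement and the coupling to the class weights. For that coupling, we adapt the classical observation that the EM Jacobian is a ratio of two information matrices \cite{dempster1977}.

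Section \ref{sec:model} recalls the model. Section \ref{sec:equations} gives its saddle-point equations, and Section \ref{sec:hierarchy} states the principle and compares it with the formulation of T \& T. The proof is in Appendix \ref{app:hierarchy}, and its extension to moving class weights is in Appendix \ref{app:class}.

\section{Model}
\label{sec:model}
The data consist of patterns $\x^a$ on the unit sphere $S^{N-1}$, with $1 \leq a \leq P^*$ and $N \geq 2$. They carry soft labels $q^a_y \geq 0$ with $\sum_y q^a_y = 1$. A DAM with $P$ hidden units has memories $\w^\mu \in S^{N-1}$, where $1 \leq \mu \leq P$, and class weights $p^\gamma_y \geq 0$, where $0 \leq \gamma \leq P$. The index $\gamma = 0$ stands for a uniform background. The class weights have prescribed marginals
\begin{equation}
    \label{eq:marginals}
    \sum_y p^\gamma_y = p_{\mathbf{h}}(\gamma) \quad \text{and} \quad \sum_\gamma p^\gamma_y = p_{\mathbf{q}}(y) > 0,
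\end{equation}
empty classes being omitted.

Let $\beta > 0$ be the inverse temperature and $\be = \varsigma \beta$, where $\varsigma \in (0, 1]$ is fixed by the noise of the teacher in \cite{theriault2025}. Up to an additive constant, the effective loss is
\begin{equation}
    \label{eq:loss}
    \mathcal{L}(\w, \p) = -\frac{1}{P^*} \sum_{a, y} q^a_y \log Z^a_y,
    \quad \text{where} \quad
    Z^a_y = K p^0_y + \sum_{\mu = 1}^P p^\mu_y \, e^{\be \w^\mu \cdot \x^a}.
\end{equation}
Here $K = \Omega_N(\beta) / \Omega_N(0)$ is a ratio of von Mises-Fisher normalization constants, whose value plays no role below. The case $\varsigma = 1$ is the negative log-likelihood.

\section{Theoretical results}
\label{sec:results}

\subsection{Saddle-point equations}
\label{sec:equations}
Define the softmax weights and the responsibility of unit $\mu$ for pattern $a$ by
\begin{equation*}
    \sigma^{a \mu}_y = \frac{p^\mu_y \, e^{\be \w^\mu \cdot \x^a}}{Z^a_y}, \qquad
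    \sigma^{a 0}_y = \frac{K p^0_y}{Z^a_y}, \qquad
    r^{a \mu} = \sum_y q^a_y \sigma^{a \mu}_y.
\end{equation*}
The principle concerns the saddle-point equations of \cite[Section 3.1]{theriault2025} in the limit of many examples ($\varrho \rightarrow \infty$ in their notation). In this limit, their overlaps are $m^{a \mu} = \x^a \cdot \w^\mu$, and the equations read
\begin{equation}
    \label{eq:saddle}
    \begin{gathered}
    \w^\mu = \frac{\xb^\mu}{\| \xb^\mu \|}, \qquad
    p^\gamma_y = \frac{\bar{p}^\gamma_y}{\lambda_y + \omega^\gamma}, \\
    \text{with} \quad \xb^\mu = \sum_a r^{a \mu} \x^a, \qquad
    \bar{p}^\gamma_y = \sum_a q^a_y \sigma^{a \gamma}_y,
    \end{gathered}
\end{equation}
where the multipliers $\lambda_y$ and $\omega^\gamma$ enforce Eqs. (\ref{eq:marginals}). Their solutions are stationary points of $\mathcal{L}$ under the constraints, with vanishing class weights kept at zero. Indeed, $(\be \xb, \bar{\p})$ is the gradient of $-P^* \mathcal{L}$ with respect to $(\w, \log \p)$.

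We call the first equation, iterated at constant $\p$, the \textit{memory update}, and the two equations iterated together the \textit{joint update}. Like T \& T, we call a fixed point unstable, or a saddle, when the Jacobian has an eigenvalue of modulus greater than $1$, and we study stability where the $\xb^\mu$ are nonzero. T \& T iterate $\xb$ rather than $\w$. This composes the same two maps in the opposite order, so the nonzero eigenvalues are the same.

\subsection{Saddle-point hierarchy}
\label{sec:hierarchy}
Let $(\w, \p)$ solve Eqs. (\ref{eq:saddle}) with $P$ hidden units, and let $1 \leq R \leq P$. The \textit{duplicated parameters} are obtained by replacing each unit $\mu \leq R$ with two \textit{twins}, indexed $\mu$ and $P + \mu$. Each twin has memory $\w^\mu$, class weights $p^\mu_y / 2$ and marginal $p_{\mathbf{h}}(\mu) / 2$. For $\mu \leq R$, we use the narrow network to define
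\begin{equation}
    \label{eq:A}
    A^\mu = \frac{\be}{\| \xb^\mu \|} \sum_a r^{a \mu} \left( \Pi^\mu \x^a \right) \left( \Pi^\mu \x^a \right)^T,
\end{equation}
where $\Pi^\mu$ is the orthogonal projection onto the tangent space of the sphere at $\w^\mu$. Let $\Lambda^\mu$ be the largest eigenvalue of the symmetric matrix $A^\mu$ on that space. \textit{Splitting} unit $\mu$ along a unit vector $\uu \perp \w^\mu$ means moving its twins to $\w^\mu \cos t \pm \uu \sin t$ and changing nothing else. Finally, we call $r^{a \mu} / \sum_{a'} r^{a' \mu}$ the \textit{share} of pattern $a$ in unit $\mu$.

\medskip
\noindent \textbf{Saddle-point hierarchy principle.} \textit{The following statements hold for every $\beta > 0$ and $1 \leq \mu \leq R$.}
\begin{enumerate}
    \item \label{st:fixed} \textit{The duplicated parameters solve Eqs. (\ref{eq:saddle}) with $P + R$ hidden units.}
    \item \label{st:unstable} \textit{At this fixed point, the Jacobian of the memory update maps the displacement $(\uu, -\uu)$ of the twins of $\mu$ to $(A^\mu \uu, -A^\mu \uu)$, so it has the eigenvalue $\Lambda^\mu$. Moreover, splitting $\mu$ along $\uu$ changes the loss by}
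    \begin{equation}
        \label{eq:drop}
        \frac{\be \| \xb^\mu \|}{2 P^*} \left( 1 - \uu^T A^\mu \uu \right) t^2 + \mathcal{O}(t^4).
    \end{equation}
    \textit{Hence, if $\Lambda^\mu > 1$, the fixed point is unstable and the loss has a direction of negative curvature.}
    \item \label{st:large} \textit{If two patterns with $| \x^a \cdot \x^{a'} | \leq c < 1$ both have share at least $\varepsilon > 0$ in unit $\mu$, then $\Lambda^\mu > 1$ whenever}
    \begin{equation*}
        \be > \beta_{\text{split}} := \frac{1}{\varepsilon (1 - c)}.
    \end{equation*}
    \item \label{st:joint} \textit{The Jacobian of the joint update at the duplicated parameters has a real eigenvalue greater than or equal to $\Lambda^\mu$.}
\end{enumerate}

Statements \ref{st:fixed} to \ref{st:large} contain the result of T \& T. In \cite[Appendix I]{theriault2025}, the responsibilities $r^{a \mu}$ are taken to approach the indicator function of a cluster $\mathcal{S}$ at large $\beta$. Instability is then concluded along any $\uu \perp \w^\mu$ that is not orthogonal to all the patterns of $\mathcal{S}$. In that limit, Eq. (\ref{eq:A}) gives
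\begin{equation*}
    \frac{\uu^T A^\mu \uu}{\be} \longrightarrow \frac{\sum_{a \in \mathcal{S}} \left( \uu \cdot \x^a \right)^2}{\left\| \sum_{a \in \mathcal{S}} \x^a \right\|} > 0,
\end{equation*}
which recovers their quadratic form, direction by direction. Their condition also forces $\mathcal{S}$ to contain two non-parallel patterns, as otherwise the whole cluster would lie on the line spanned by $\w^\mu$. Once these two patterns have responsibility at least $1/2$, Statement \ref{st:large} applies with $\varepsilon = 1 / (2 P^*)$. Its threshold involves only $\varepsilon$ and $c$, so it does not matter how the fixed point depends on $\beta$.

As T \& T point out, a unit that holds a single pattern must be excluded. For instance, if $P^* = 1$, then every memory equals $\x^1$ and $A^\mu = 0$ at all temperatures. In some cases, the exception can be ruled out from the data alone. Suppose that $p_{\mathbf{h}}(0) = 0$, that $R = P$, and that some $P + 1$ patterns have pairwise overlaps at most $c < 1$ in absolute value. Each of them gives responsibility at least $1/P$ to some unit, and two of them must do so for the same unit. By Statement \ref{st:large}, the duplicate of \textit{every} fixed point is then a saddle when $\be > P P^* / (1 - c)$.

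\section{Conclusion}
We prove the saddle-point hierarchy principle by following the softmax denominators, which are unchanged by duplication and even under splitting. The result is an exact eigenvalue at finite temperature, from which the large $\beta$ instability follows by an elementary inequality. Updating the class weights cannot remove this instability. Like the original principle, our statements are confined to $\varrho \rightarrow \infty$. At finite $\varrho$, the overlaps depend on the norm of $\xb^\mu$, which duplication halves, and it would be interesting to know what replaces the hierarchy there.

\appendix
\section{Saddle-point hierarchy}
\label{app:hierarchy}

\paragraph{Statement \ref{st:fixed}.}
Two twins contribute to $Z^a_y$ exactly what their parent did, so duplication preserves every $Z^a_y$. Each twin therefore has half the $\sigma^{a \mu}_y$, $\xb^\mu$ and $\bar{p}^\mu_y$ of its parent, and the other units keep their values. Halving $\xb^\mu$ does not change its direction, so the first of Eqs. (\ref{eq:saddle}) holds. The second holds with the same $\lambda_y$, each twin taking the $\omega^\mu$ of its parent. Eqs. (\ref{eq:marginals}) hold by construction.\footnote{T \& T copy the auxiliary vector $\xb^\mu$ without halving it, which is immaterial because only its direction is used. They also set the overlaps to zero when $\xb^\mu = 0$, and this paragraph holds verbatim under that convention.} \hfill $\square$

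\paragraph{Statement \ref{st:unstable}.}
We drop the index $\mu$ and split the unit along $\uu$. Exchanging the twins turns $t$ into $-t$, so every denominator is even in $t$:
\begin{equation}
    \label{eq:even}
    \frac{Z^a_y(t)}{Z^a_y(0)} = 1 + \sigma^a_y \left[ e^{\be (\cos t - 1) \w \cdot \x^a} \cosh \left( \be \sin t \; \uu \cdot \x^a \right) - 1 \right] = 1 + \mathcal{O}(t^2).
\end{equation}
To first order in $t$, only the numerators of the two twins change, and they are multiplied by $1 \pm t \be \, \uu \cdot \x^a$. The updates of the other units are thus unaffected at this order, while the twins receive
\begin{equation*}
    \xb^{\pm} = \frac{1}{2} \Big[ \xb \pm t \be \sum_a r^a \left( \uu \cdot \x^a \right) \x^a \Big] + \mathcal{O}(t^2).
\end{equation*}
The derivative of $\mathbf{z} \mapsto \mathbf{z} / \| \mathbf{z} \|$ at $\xb$ is $\Pi / \| \xb \|$, and $\Pi \uu = \uu$. The updated twins are therefore $\w \pm t A \uu + \mathcal{O}(t^2)$, which is the claim about the Jacobian. Taking for $\uu$ a top eigenvector of $A$ gives the eigenvalue $\Lambda$.

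For the loss, the bracket in Eq. (\ref{eq:even}) equals $\frac{t^2}{2} \left[ \be^2 (\uu \cdot \x^a)^2 - \be \, \w \cdot \x^a \right] + \mathcal{O}(t^4)$. Inserting it into Eq. (\ref{eq:loss}) and using $\sum_a r^a \, \w \cdot \x^a = \| \xb \|$ gives Eq. (\ref{eq:drop}). \hfill $\square$

\paragraph{Statement \ref{st:large}.}
The plane spanned by $\x^a$ and $\x^{a'}$ contains a unit vector $\uu \perp \w$. On this plane, the quadratic form $(\uu \cdot \x^a)^2 + (\uu \cdot \x^{a'})^2$ has eigenvectors $\x^a \pm \x^{a'}$ and eigenvalues $1 \pm \x^a \cdot \x^{a'} \geq 1 - c$. Since $\| \xb \|$ is at most the sum of the responsibilities,
\begin{equation*}
    \Lambda \geq \uu^T A \uu \geq \be \, \varepsilon \left[ (\uu \cdot \x^a)^2 + (\uu \cdot \x^{a'})^2 \right] \geq \be \, \varepsilon (1 - c). \tag*{$\square$}
\end{equation*}

\section{Updating the class weights}
\label{app:class}
This Appendix proves Statement \ref{st:joint}, which goes beyond the analysis of \cite{theriault2025}. A split generally changes $\bar{\p}$ at first order, so it need not be an eigenvector of the joint update. We show that the Jacobian is self-adjoint, so that a Rayleigh quotient suffices. All quantities now refer to the wide network, and primes denote updated parameters.

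Let $E$ be the support of $\p$. We restrict the update to class weights that satisfy Eqs. (\ref{eq:marginals}) and have support $E$, and all sums over $(\gamma, y)$ run over $E$. Near the fixed point, $\bar{\p}$ also has support $E$. The second of Eqs. (\ref{eq:saddle}) then says that $\p'$ is the critical point of $\sum \bar{p}^\gamma_y \log p'^\gamma_y$ on this set. This function has a negative definite Hessian, so $\p'$ is unique and, by the implicit function theorem, smooth in $\bar{\p}$.

Write $s^\gamma_y = \log p^\gamma_y$. A tangent vector $v = (\delta \w, \delta s)$ has $\delta \w^\mu \perp \w^\mu$, and the matrix $p^\gamma_y \, \delta s^\gamma_y$ has zero row and column sums. We equip the tangent space with the inner product
\begin{equation*}
    \langle v, \tilde{v} \rangle = \be \sum_\mu \| \xb^\mu \| \, \delta \w^\mu \cdot \delta \tilde{\w}^\mu + \sum_{\gamma, y} \bar{p}^\gamma_y \, \delta s^\gamma_y \, \delta \tilde{s}^\gamma_y.
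\end{equation*}
The update reads $\| \xb^\mu \| \w'^\mu = \xb^\mu$ and $\zeta^\gamma_y p'^\gamma_y = \bar{p}^\gamma_y$, where $\zeta^\gamma_y = \lambda_y + \omega^\gamma$. Differentiating along $v$ at the fixed point, we find that the image $J v = (\delta \w', \delta s')$ of $v$ under the Jacobian satisfies
\begin{equation*}
    \| \xb^\mu \| \, \delta \w'^\mu + \w^\mu \, \delta \| \xb^\mu \| = \delta \xb^\mu
    \quad \text{and} \quad
    \bar{p}^\gamma_y \, \delta s'^\gamma_y + p^\gamma_y \, \delta \zeta^\gamma_y = \delta \bar{p}^\gamma_y.
\end{equation*}
Pair these equations with $\be \, \delta \tilde{\w}^\mu$ and $\delta \tilde{s}^\gamma_y$, respectively, and sum. The terms in $\delta \| \xb^\mu \|$ vanish because $\delta \tilde{\w}^\mu \perp \w^\mu$. Those in $\delta \zeta^\gamma_y$ sum to zero because $\delta \zeta^\gamma_y$, like $\zeta^\gamma_y$, is a function of $y$ plus a function of $\gamma$. We are left with
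\begin{equation*}
    \langle J v, \tilde{v} \rangle = \be \sum_\mu \delta \xb^\mu \cdot \delta \tilde{\w}^\mu + \sum_{\gamma, y} \delta \bar{p}^\gamma_y \, \delta \tilde{s}^\gamma_y.
\end{equation*}
Since $(\be \xb, \bar{\p})$ is the gradient of $-P^* \mathcal{L}$ in the unconstrained variables $(\w, s)$, the right-hand side is the Hessian of that function evaluated on $(v, \tilde{v})$. It is symmetric, so $J$ is self-adjoint.

Now let $v$ be the split along a top eigenvector of $A^\mu$, with $\delta s = 0$. By Statement \ref{st:unstable}, the memory part of $J v$ is $\Lambda^\mu$ times that of $v$, and the class part of $J v$ is orthogonal to $v$. Hence $\langle J v, v \rangle = \Lambda^\mu \langle v, v \rangle$, and the largest eigenvalue of $J$ is at least $\Lambda^\mu$. \hfill $\square$

\end{document}
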